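# GOODNESS-OF-FIT TESTS AND THE MINIMAX WIDTH OF CONFIDENCE BANDS IN CONVEX MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an i.i.d. sample from a dominated model that is parametrized affinely by a convex set, and finitely many bounded affine functionals, such as the values of a curve on a grid. We determine how narrow a band can be in $L_p$-norm, $p<\infty$, uniformly over a convex submodel, if each of its intervals has level $1-\alpha\ge 3/4$ on the whole model. The answer is the largest $L_p$-norm of a local Kullback–Leibler modulus. The two bounds differ by a factor that depends only on $\alpha$ and $p$ and tends to one as $\alpha\to0$. The main tool is a goodness-of-fit test which, with high probability, rejects all of $N$ given convex hypotheses whose squared Hellinger distance from one estimator exceeds a multiple of $\log(N)/n$. No entropy condition is involved. Simultaneous coverage costs at most a logarithmic factor in the sample size, and this loss can occur. For interval censoring, case 2, with a known inspection density bounded away from zero and infinity, the minimax average width over all distribution functions has order $(n\log n)^{-1/3}$ for pointwise and $n^{-1/3}$ for simultaneous coverage.

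*Key words and phrases.* Adaptivity, convex hypotheses, honest confidence bands, interval censoring, local modulus of continuity, shape restrictions.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent with distribution $P_\theta$, having density $p_\theta$ with respect to a $\sigma$-finite measure $\nu$. The parameter $\theta$ lies in a convex subset $\Theta$ of a real vector space, and $p_\theta$ is affine in $\theta$. We are interested in a curve $f_\theta$ on a finite set $\mathcal T$, where each value $f_\theta(t)$ is a bounded affine function of $\theta$. This setting includes bounded densities that are monotone, convex or smooth, in any dimension. It also includes mixing distributions, censored lifetimes and bounded regression functions under a known design distribution.

A *band* is a family $I=(I(t))_{t\in\mathcal T}$ of random compact intervals, possibly empty, with lengths $|I(t)|$. It has *pointwise level* $1-\alpha$ if
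$$\mathbb P_\theta\{f_\theta(t)\in I(t)\}\ge1-\alpha\qquad\text{for all }\theta\in\Theta,\ t\in\mathcal T,$$
and *simultaneous level* $1-\alpha$ if this holds with "for all $t$" inside the probability. Throughout, $0<\alpha\le1/4$ and $A:=\log(1/\alpha)$. Fix a probability measure $\mu$ on $\mathcal T$ with positive masses, let $\|\cdot\|_p$ be the norm of $L_p(\mu)$, and write $\|I\|_p$ for the norm of $t\mapsto|I(t)|$. Given a nonvoid convex submodel $\Theta_o\subset\Theta$, possibly $\Theta$ itself, the minimax width is
$$W_n(\alpha,p):=\inf_I\ \sup_{\theta\in\Theta_o}\mathbb E_\theta\|I\|_p ,$$
where $I$ ranges over the bands with pointwise level $1-\alpha$. Define $W_n^{\rm sim}(\alpha,p)$ in the same way for simultaneous level $1-\alpha$. By Bonferroni's inequality,
$$W_n(\alpha,p)\le W^{\rm sim}_n(\alpha,p)\le W_n(\alpha/\#\mathcal T,p).\tag{1}$$

Dümbgen (1998), following Donoho (1988) and Hengartner and Stark (1995), obtained bands by inverting a goodness-of-fit test. His aim was one test that gives confidence sets of optimal size for many models and functionals. Under monotonicity or convexity the resulting bands adapt to the unknown curve, which is impossible under smoothness assumptions alone [Low (1997)]. Optimal constants were found by Dümbgen (2003), and multivariate versions by Datta, Mukherjee and Sen (2024). All these constructions rest on local averages whose bias is controlled by the particular shape restriction. We ask what can be achieved in an arbitrary convex model.

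There is a natural candidate for the answer. With the Kullback–Leibler divergence $\mathrm{KL}(\theta,\eta):=\int p_\theta\log(p_\theta/p_\eta)\,d\nu$, let
$$w_\theta(t,r):=\operatorname{diam}\{f_\eta(t):\eta\in\Theta,\ \mathrm{KL}(\theta,\eta)\le r\},\qquad \Omega_p(r):=\sup_{\theta\in\Theta_o}\|w_\theta(\cdot,r)\|_p .$$
Roughly speaking, $w_\theta(\cdot,A/n)$ is the width available to an oracle who knows $\theta$ and only has to convince others by means of valid tests. Its white noise analogue is the local modulus of Cai, Low and Xia (2013). They showed that it bounds expected lengths from below, and that it is attainable for monotone and for convex functions of one variable.

**THEOREM 1.1.** *There is a universal constant $K$ such that for every model as above, all $n\ge1$, $0<\alpha\le1/4$ and $1\le p<\infty$,*
$$\max\{K^{-1},\,1-KA^{-1/4}\}\ \Omega_p(A/n)\ \le\ W_n(\alpha,p)\ \le\ (1+KpA^{-1/3})\ \Omega_p(A/n).$$
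*The lower bound holds at each point: any band with pointwise level $1-\alpha$ satisfies*
$$\mathbb E_\theta|I(t)|\ge\max\{K^{-1},\,1-KA^{-1/4}\}\ w_\theta(t,A/n)\qquad\text{for all }\theta\in\Theta,\ t\in\mathcal T.\tag{2}$$

Thus a convex submodel is, up to a constant, no harder than its hardest single point. The constant tends to one as $\alpha\to0$, uniformly in $n$, in the model and in the number of functionals. There are no logarithmic factors, and neither compactness nor regularity of the modulus is assumed.

For one functional, the role of moduli of continuity in convex models is well understood; see Donoho and Liu (1991), Donoho (1994), Juditsky and Nemirovski (2009, 2018) and Polyanskiy and Wu (2019). Cai and Low (2004) treat convex submodels in Gaussian experiments. Applied to each $t$ separately, such results lead to the bound $\|\sup_\theta w_\theta(\cdot,A/n)\|_p$. The content of Theorem 1.1 is that the supremum may be taken *outside* the norm. This interchange is what spatial adaptivity amounts to. For instance, a monotone curve may jump at any given point, so $\sup_\theta w_\theta(t,r)$ need not tend to zero with $r$. But a bounded monotone curve cannot jump everywhere, and $\Omega_p(r)$ reflects this.

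Section 2 introduces the goodness-of-fit test behind Theorem 1.1. It yields one convex confidence set that is nearly optimal for a whole list of models, submodels and functionals, in all monotone norms. Section 3 treats regression functions. In Section 4 we compute minimax widths under interval censoring, case 2, where the rate changes its form at $p=3/2$ and at $p=3$. The proofs are collected in Section 5.

## 2. Goodness-of-fit tests and simultaneous bands

For $0<\gamma\le1/2$ let $\kappa:=\gamma/(1-\gamma)$ and
$$D_\gamma(\theta,\eta):=\gamma^{-1}\Big(1-\int p_\theta^{1-\gamma}p_\eta^{\gamma}\,d\nu\Big),\qquad D_\gamma(\theta,H):=\inf_{\eta\in H}D_\gamma(\theta,\eta).$$
The function $D_\gamma$ is jointly convex with values in $[0,1/\gamma]$. Hence $D_\gamma(\cdot,H)$ is convex whenever $H$ is. The Hellinger distance is $h:=(D_{1/2}/2)^{1/2}$. We write $P_\eta e$ for $\int e\,dP_\eta$.

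**THEOREM 2.1.** *Let $H_1,\dots,H_N$ be nonvoid convex subsets of $\Theta$, and let $\pi_1,\dots,\pi_N>0$ have sum one. There exist an estimator $\hat\theta$ with values in $\Theta_o$ and positive simple functions $e_{ij}$, depending only on $X_1,\dots,X_{i-1}$, such that $P_\eta e_{ij}\le1$ for all $\eta\in H_j$, and the products $E_j:=\prod_{i=1}^ne_{ij}(X_i)$ satisfy*
$$\mathbb E_\theta\sum_{j=1}^N\pi_j\Big(\frac{\exp(nD_\gamma(\hat\theta,H_j))}{E_j}\Big)^{\kappa}\le2\qquad\text{for all }\theta\in\Theta_o.\tag{3}$$
*All these random objects take only finitely many values.*

Since $\mathbb E_\eta E_j\le1$ on $H_j$, a large value of $E_j$ is evidence against $H_j$. A statistician who knew $\theta$ could make $\log E_j$ about as large as $nD_\gamma(\theta,H_j)$. According to (3), one can match this performance for all hypotheses at once, with $\theta$ replaced by some other point $\hat\theta$ of $\Theta_o$. The estimator need not be close to $\theta$. Indeed, $\Theta_o$ may consist of all densities.

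Our goodness-of-fit statistic is the average of likelihood ratios
$$T_n(\eta):=\sum_{j=1}^N\pi_j\prod_{i=1}^n\frac{e_{ij}(X_i)}{P_\eta e_{ij}} .$$
It is convex in $\eta$, and $\mathbb E_\eta T_n(\eta)=1$ for every $\eta\in\Theta$. Therefore
$$C_n(\alpha):=\{\eta\in\Theta:T_n(\eta)<1/\alpha\}$$
is a convex $(1-\alpha)$-confidence set.

**COROLLARY 2.2.** *Let $\theta\in\Theta_o$ and $0<\beta<1$. With probability at least $1-\beta$, every $H_j$ that meets $C_n(\alpha)$ satisfies*
$$nD_\gamma(\hat\theta,H_j)<\log\frac1{\alpha\pi_j}+\frac1\kappa\log\frac2{\beta\pi_j}.$$

Take $\gamma=1/2$ and $\pi_j=1/N$. As far as the $N$ hypotheses can tell, $C_n(\alpha)$ is then no larger than a Hellinger ball with squared radius of order $\log(N)/n$. Its actual diameter may be much greater. The hypotheses need not involve affine functionals. They may state that a quantile or a ratio of expectations lies in a given interval, or that a convex functional is below a given level, as in Donoho (1988).

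The proof of Theorem 2.1 draws on several earlier ideas. Tests between two convex sets go back to Le Cam (1973) and Birgé (1984). For one hypothesis and a known alternative, the optimal factors $e_{ij}$ are studied by Larsson, Ramdas and Ruf (2025). Confidence sets based on predictive likelihood ratios are discussed by Wasserman, Ramdas and Balakrishnan (2020). We choose the factors by keeping a weighted sum over the hypotheses under control. This is akin to approachability [Blackwell (1956)], defensive forecasting [Vovk, Takemura and Shafer (2005)] and exploration by optimization [Lattimore and Szepesvári (2020); Foster, Rakhlin, Sekhari and Sridharan (2022)]. The estimator is an average of successive forecasts, as in Yang and Barron (1999).

Now we consider several models at the same time. Let $w^{\mathcal M}_\theta$ be the modulus with $\mathcal M$ in place of $\Theta$.

**THEOREM 2.3.** *Let $\mathcal M_1,\dots,\mathcal M_J$ be nonvoid convex subsets of $\Theta$, and put $r_n:=n^{-1}\log(2Jn\,\#\mathcal T/\alpha)$. There exist a convex confidence set $C_n$ with level $1-\alpha$ on all of $\Theta$ and estimators $\hat\theta_i\in\mathcal M_i$ with the following property. If $\theta\in\mathcal M_i$, then with probability at least $1-\alpha$,*
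$$\operatorname{diam}\{f_\eta(t):\eta\in C_n\cap\mathcal M_j\}\le10\,w^{\mathcal M_j}_{\hat\theta_i}(t,r_n)$$
*for all $t\in\mathcal T$ and all $j$ with $\mathcal M_j\supset\mathcal M_i$.*

Here the entire width function is dominated by that of a single oracle. For any norm that is monotone on nonnegative functions, the band for $\mathcal M_j$ thus has size at most $10\sup_{\vartheta\in\mathcal M_i}\|w_\vartheta^{\mathcal M_j}(\cdot,r_n)\|$ on this event. By (2) and Jensen's inequality, the same expression with $A/n$ in place of $r_n$ is, up to a constant, a lower bound for the maximal expected size of any competitor.

One can also let the data choose the submodel.

**COROLLARY 2.4.** *Let $\tilde\theta$ be any estimator with countably many values in $\Theta$, computed from an independent sample, and put $r_n:=n^{-1}\log(2n^2\#\mathcal T/\alpha)$. There is a band $I$ with simultaneous level $1-\alpha$ such that for every $\theta\in\Theta$, with probability at least $1-\alpha$, some $\vartheta\in\Theta$ satisfies*
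$$h(\vartheta,\theta)\le2h(\tilde\theta,\theta)+1/n\qquad\text{and}\qquad|I(t)|\le10\,w_\vartheta(t,r_n)\quad\text{for all }t\in\mathcal T.$$

In general one cannot take $\vartheta=\theta$, and Theorem 1.1 fails if $\Theta_o$ is not convex.

**EXAMPLE.** Let $q\ge2n$ be prime. Consider the polynomials $g$ of degree at most $n$ over the field $\mathbb F_q$ whose coefficient $c(g)$ of $x^n$ is $0$ or $1$. Let $P_g$ be uniform on the graph of $g$, let $\Theta$ be the simplex of all mixing weights, and put $f_\theta:=\sum_g\theta(g)c(g)$. Two different graphs share at most $q/2$ points, so
$$\mathrm{KL}(g,\eta)\ge-\log P_\eta(\text{graph of }g)\ge(1-\eta(g))/2 .$$
Hence $w_g(r)\le2r$ at every vertex $g$. But if $g$ is drawn uniformly, the sample is independent of $c(g)$. Any interval with level $1-\alpha$ then contains both $0$ and $1$ with probability at least $1-2\alpha$. Its expected length is therefore at least $1/2$ at some vertex.

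The next result, a variant of Assouad's lemma, describes when the upper bound in (1) has the right order.

**PROPOSITION 2.5.** *Let $M$ exceed a universal constant. Let $\theta_\sigma\in\Theta$, $\sigma\in\{0,1\}^M$, satisfy $n\,\mathrm{KL}(\theta_\sigma,\theta_{\sigma'})\le\log(M)/100$ whenever $\sigma$ and $\sigma'$ differ in one coordinate. Let $\mathcal T_1,\dots,\mathcal T_M$ be disjoint subsets of $\mathcal T$. Suppose that for $t\in\mathcal T_j$ the value $f_{\theta_\sigma}(t)$ depends only on $\sigma_j$, and that its two possible values differ by at least $\varepsilon>0$. Then for any band $I$ with simultaneous level $3/4$ there is a $\sigma$ such that*
$$\mathbb P_{\theta_\sigma}\{|I|\ge\varepsilon\text{ throughout at least half of the sets }\mathcal T_j\}\ge1/2 .$$

## 3. Bands for regression functions

Let $X_i=(Z_i,Y_i)$, where $Z_i$ has a known distribution $Q$ on an arbitrary space. Given $Z_i$, the response has an unknown Lebesgue density with mean $f(Z_i)$ and second moment at most $2$. The function $f$ belongs to a convex class $\mathcal F$ of measurable functions with values in $[-1,1]$. The pairs consisting of $f$ and the joint density form a convex model $\Theta$. Let $\Theta_o$ correspond to a convex subclass $\mathcal F_o$, and for $t$ in a finite subset $\mathcal T$ of the design space define
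$$v_f(t,r):=\operatorname{diam}\Big\{g(t):g\in\mathcal F,\ \int(g-f)^2\,dQ\le r\Big\}.$$

**THEOREM 3.1.** (a) *With a universal constant $K$ and $V:=\sup_{f\in\mathcal F_o}\|v_f(\cdot,A/n)\|_p$,*
$$K^{-1}V\le W_n(\alpha,p)\le Kp\,V .$$
*The lower bound remains true if the errors are known to be standard Gaussian.*

(b) *Let $\mathcal F=\mathcal F_o$ consist of all measurable, coordinatewise nondecreasing functions from $[0,1]^d$ to $[-1,1]$. Let $Q$ be uniform, and let $\mu$ be uniform on $\{1/n,\dots,1\}^d$. For fixed $\alpha$, $d$ and $p$, as $n\to\infty$,*
$$W_n(\alpha,p)\asymp\begin{cases}n^{-1/(d+2)},&p<1+2/d,\\ n^{-1/(pd)},&p>1+2/d.\end{cases}$$

By part (a), unknown heteroscedastic errors with only two moments cost no more than a constant factor, whatever the class $\mathcal F$ and the level may be. Part (b) illustrates how the least favorable curve depends on the norm. It is linear in the first case and a step function in the second.

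## 4. Interval censoring

A lifetime with distribution function $F$ is inspected at two times $U<V$, independent of it. One observes $(U,V)$ and which of the intervals $]-\infty,U]$, $]U,V]$, $]V,\infty[$ contains the lifetime. We assume that $(U,V)$ has a known density on $\{0\le u<v\le1\}$ which is bounded away from zero and infinity. This is the nonseparated version of case 2 in Groeneboom and Wellner (1992). At a point where $F$ is smooth with positive density, the optimal rate of estimation is $(n\log n)^{-1/3}$; see Birgé (1999) and Groeneboom and Ketelaars (2011).

We impose no condition on $F$. Thus $\Theta=\Theta_o$ is the set of all distribution functions, $f_F(t)=F(t)$, and $\mu$ is uniform on $\mathcal T=\{1/n,2/n,\dots,1\}$.

**THEOREM 4.1.** *For fixed $\alpha\le1/4$ and fixed $p$, as $n\to\infty$,*
$$W_n(\alpha,p)\asymp\begin{cases}(n\log n)^{-1/3},&1\le p<3/2,\\ n^{-1/3}(\log n)^{1/3-1/p},&3/2<p<3,\\ n^{-1/p},&3<p<\infty,\end{cases}$$
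*and*
$$W^{\rm sim}_n(\alpha,p)\asymp\begin{cases}n^{-1/3},&1\le p<3/2,\\ n^{-1/3}(\log n)^{2/3-1/p},&3/2<p<3.\end{cases}$$

A simultaneous band extends from the grid to $[0,1]$ if one takes the envelope of all distribution functions passing through it. This adds at most $n^{-1/p}$ to its $L_p$-width. In particular there is a band which covers an arbitrary $F$ on all of $[0,1]$ and has expected area $O(n^{-1/3})$.

## 5. Proofs

We use the minimax theorem of Fan (1953) in the following form. Let $\mathcal U$ be a compact convex subset of a Hausdorff topological vector space, and let $\mathcal V$ be a convex set. If $\Phi:\mathcal U\times\mathcal V\to\mathbf R$ is convex and lower semicontinuous in its first argument and concave in its second, then $\min_u\sup_v\Phi=\sup_v\min_u\Phi$.

The key step concerns a single observation. Put $d_j(\theta):=D_\gamma(\theta,H_j)$.

**LEMMA 5.1.** *For any $v_1,\dots,v_N>0$ and $\varepsilon>0$ there exist $\vartheta\in\Theta_o$ and positive simple functions $e_j$ such that $P_\eta e_j\le1$ for all $\eta\in H_j$ and*
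$$\sum_jv_j\exp(\kappa d_j(\vartheta))\,P_\theta e_j^{-\kappa}\le\exp(\varepsilon)\sum_jv_j\qquad\text{for all }\theta\in\Theta_o .$$

**PROOF.** We may assume that $\nu$ is a probability measure. Choose $B>1$ so large that $\zeta:=B^{-\kappa}+B^{-1}\le\varepsilon/4$. The functions with values in a fixed compact subinterval of $]0,\infty[$ form a convex, weakly compact subset of $L_2(\nu)$. The functionals below are convex on such sets, and they are norm continuous by dominated convergence. Hence they are weakly lower semicontinuous. In particular,
$$\mathcal E_j:=\{e:\ B^{-2}\le e\le B^2,\ P_\eta e\le1\text{ for all }\eta\in H_j\}$$
is convex and weakly compact.

First fix $\theta$ and $j$. We claim that
$$P_\theta e^{-\kappa}\le\exp(-\kappa d_j(\theta)+2\zeta)\qquad\text{for some }e\in\mathcal E_j.\tag{4}$$
Consider $\Phi(e,\eta):=(1-\gamma)P_\theta e^{-\kappa}+\gamma P_\eta e$ for $B^{-1}\le e\le B$ and $\eta\in H_j$. Given $\eta$, let $e$ be $(p_\theta/p_\eta)^{1-\gamma}$, truncated to $[B^{-1},B]$. Without truncation the integrand of $\Phi$ equals $p_\theta^{1-\gamma}p_\eta^\gamma$. Truncation from above increases it by at most $B^{-\kappa}p_\theta$, and truncation from below by at most $B^{-1}p_\eta$. Thus $\min_e\Phi(e,\eta)\le1-\gamma d_j(\theta)+\zeta$. By the minimax theorem there is one $e$ with
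$$(1-\gamma)P_\theta e^{-\kappa}+\gamma m\le1-\gamma d_j(\theta)+\zeta,\qquad m:=\sup_{\eta\in H_j}P_\eta e .$$
Now $e/m\in\mathcal E_j$. By the inequality between geometric and arithmetic means,
$$P_\theta(e/m)^{-\kappa}=\big(m^\gamma(P_\theta e^{-\kappa})^{1-\gamma}\big)^{1/(1-\gamma)}\le(1-\gamma d_j(\theta)+\zeta)^{1/(1-\gamma)},$$
and (4) follows.

Next let $\mathcal S$ be the closure of
$$\{a\in[0,1/\gamma]^N:\text{ there is a }\vartheta\in\Theta_o\text{ with }a_j\ge d_j(\vartheta)\text{ for all }j\}.$$
This set is convex because $\Theta_o$ and the functions $d_j$ are. For $(a,e)\in\mathcal S\times\prod_j\mathcal E_j$ and $\theta\in\Theta_o$ define
$$\Psi((a,e),\theta):=\sum_jv_j\,P_\theta\exp\big(\kappa(a_j-\log e_j)\big).$$
This is affine in $\theta$ and *jointly* convex in $(a,e)$, since $a_j-\log e_j$ is. Given $\theta$, the choice $a_j=d_j(\theta)$ together with (4) makes $\Psi\le\exp(2\zeta)\sum_jv_j$. By the minimax theorem, one pair $(a,e)$ achieves this bound for all $\theta\in\Theta_o$.

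Finally choose $\vartheta\in\Theta_o$ with $d_j(\vartheta)\le a_j+\zeta$ for all $j$, and round each $e_j$ down to an integer power of $\exp(\zeta)$. The constraints $P_\eta e_j\le1$ are preserved. Since $\kappa\le1$, each of the two changes costs at most a factor $\exp(\zeta)$. □

**PROOF OF THEOREM 2.1.** Start with $v_{0j}:=\pi_j$. At step $i$ apply Lemma 5.1 to the weights $v_{i-1,j}$ with $\varepsilon=\log(2)/n$. Denote the outcome by $\vartheta_i$ and $(e_{ij})_j$, and put
$$v_{ij}:=v_{i-1,j}\exp(\kappa d_j(\vartheta_i))\,e_{ij}(X_i)^{-\kappa}.$$
By induction only finitely many weight vectors can occur, so all these objects are measurable. For $\theta\in\Theta_o$,
$$\mathbb E_\theta\Big(\sum_jv_{ij}\,\Big|\,X_1,\dots,X_{i-1}\Big)\le2^{1/n}\sum_jv_{i-1,j},$$
whence $\mathbb E_\theta\sum_jv_{nj}\le2$. Let $\hat\theta:=n^{-1}\sum_i\vartheta_i$. Convexity gives $nd_j(\hat\theta)\le\sum_id_j(\vartheta_i)$. Therefore the $j$th summand in (3) is at most $v_{nj}$. □

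**PROOF OF COROLLARY 2.2.** With probability at least $1-\beta$, the sum in (3) is at most $2/\beta$, and so is each summand. If $\eta\in H_j\cap C_n(\alpha)$, then $\pi_jE_j\le T_n(\eta)<1/\alpha$. Take logarithms and combine the two bounds. □

**LEMMA 5.2.** *For $\theta\in\Theta$, $t\in\mathcal T$ and $r>0$,*

(a) $w_\theta(t,cr)\le c\,w_\theta(t,r)$ *for* $c\ge1$;

(b) $\operatorname{diam}\{f_\eta(t):\eta\in\Theta\}\le(1+1/r)\,w_\theta(t,r)$;

(c) $\operatorname{diam}\{f_\eta(t):D_\gamma(\theta,\eta)\le r\}\le w_\theta(t,r)/(1-\gamma)$.

**PROOF.** Write $\eta^s:=\theta+s(\eta-\theta)$. The map $\eta\mapsto\eta^s$ multiplies differences of $f_\eta(t)$ by $s$. Part (a) follows from $\mathrm{KL}(\theta,\eta^s)\le s\,\mathrm{KL}(\theta,\eta)$. Part (b) follows from $\mathrm{KL}(\theta,\eta^s)\le-\log(1-s)\le r$ for $s=r/(1+r)$.

For (c) it suffices to show that $\mathrm{KL}(\theta,\eta^{1-\gamma})\le D_\gamma(\theta,\eta)$. The function
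$$g(x):=\log(\gamma+(1-\gamma)x)+\gamma(x-1)+(1-x^\gamma)/\gamma$$
satisfies $g(1)=g'(1)=0$. Since $\gamma+(1-\gamma)x$ is at least $x^{1-\gamma}$ and at least $(1-\gamma)x$,
$$g''(x)=(1-\gamma)x^{\gamma-2}-(1-\gamma)^2(\gamma+(1-\gamma)x)^{-2}\ge0 .$$
Hence $g\ge0$ on $[0,\infty[$. Now integrate $g(p_\eta/p_\theta)$ with respect to $P_\theta$ and use $P_\theta(p_\eta/p_\theta)\le1$. □

The band of Theorem 1.1 is built by successive refinement, in the spirit of the search procedure of Donoho and Liu (1991). Logarithmic losses are avoided by weighting each hypothesis according to the current width.

**LEMMA 5.3.** *Let $k\ge2$ and $m\ge1$ be integers, $0<a<1$, and $b:=(k-1)\log(2(3k^2)^{p+1})$. For any nonrandom band $I$ there is a band $I'\subset I$, based on $m$ observations and taking finitely many values, such that*
$$\mathbb P_\eta\{f_\eta(t)\in I(t)\setminus I'(t)\}\le a\qquad\text{for all }\eta\in\Theta,\ t\in\mathcal T,$$
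$$\big(\mathbb E_\theta\|I'\|_p^p\big)^{1/p}\le\frac k{k-1}\,\Omega_p\Big(\frac{\log(1/a)+b}m\Big)+\frac{\|I\|_p}{k^2}\qquad\text{for all }\theta\in\Theta_o .$$

**PROOF.** If $|I(t)|=0$, put $I'(t):=I(t)$. Otherwise divide $I(t)$ into $L:=3k^2$ closed cells of equal length, and let $H_{tl}$ be the convex set of all $\eta$ with $f_\eta(t)$ in the $l$th cell. Discard the cells with $H_{tl}=\varnothing$. Apply Theorem 2.1 to the remaining hypotheses, if there are any, with $\gamma=1/k$ and weights proportional to $\mu\{t\}|I(t)|^p$. Retain a cell if $E_{tl}<1/a$, and let $I'(t)$ be the convex hull of the retained cells. A cell containing $f_\eta(t)$ is lost with $\mathbb P_\eta$-probability at most $a$. This proves the first assertion.

Call $t$ *bad* if $(\exp(mD_\gamma(\hat\theta,H_{tl}))/E_{tl})^\kappa>2L^{p+1}$ for some $l$. The unnormalized weights have sum at most $L\|I\|_p^p$, so (3) gives
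$$\mathbb E_\theta\sum_{t\text{ bad}}\mu\{t\}|I(t)|^p\le L^{-p}\|I\|_p^p .$$
Put $r:=(\log(1/a)+b)/m$, and note that $1/\kappa=k-1$. If $t$ is not bad, each retained cell satisfies $D_\gamma(\hat\theta,H_{tl})<r$. It therefore contains a value $f_\eta(t)$ with $D_\gamma(\hat\theta,\eta)\le r$. By Lemma 5.2(c), for all $t$,
$$|I'(t)|\le\frac k{k-1}\,w_{\hat\theta}(t,r)+\frac{2|I(t)|}L+|I(t)|\,1\{t\text{ bad}\}.$$
Since $\hat\theta\in\Theta_o$ and $3/L=k^{-2}$, Minkowski's inequality completes the proof. □

**PROOF OF THEOREM 1.1, UPPER BOUND.** Let $k:=\lceil A^{1/3}\rceil\ge2$ and $\Omega:=\Omega_p(A/n)$. Let $s$ be the smallest integer with $k^s>n$. Split the sample into blocks of sizes
$$n_i:=\lfloor nk^{-i}\rfloor-\lfloor nk^{-i-1}\rfloor,\qquad0\le i<s .$$
Then $n_0\ge(1-1/k)n$ and $n_i\ge n/(4k^i)$. Let $I_s(t)$ be the closure of $\{f_\eta(t):\eta\in\Theta\}$. For $i=s-1,\dots,0$ obtain $I_i$ from $I_{i+1}$ by Lemma 5.3, using block $i$ and $a=2^{-i-1}\alpha$. The band $I_0$ has pointwise level $1-\alpha$.

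Put $R_i:=\sup_{\theta\in\Theta_o}(\mathbb E_\theta\|I_i\|_p^p)^{1/p}$ and $\lambda:=1+(b+1)/A$. At stage $i$ we have $\log(1/a)+b\le(i+1)\lambda A$. Conditioning on $I_{i+1}$, Minkowski's inequality and Lemma 5.2(a) yield
$$R_0\le(1-1/k)^{-2}\lambda\Omega+k^{-2}R_1,\qquad R_i\le8(i+1)k^i\lambda\Omega+k^{-2}R_{i+1}\quad(1\le i<s).$$
Moreover $R_s\le(1+n)\Omega\le k^s\Omega$ by Lemma 5.2(b). Consequently
$$R_0\le\lambda\Omega\Big((1-1/k)^{-2}+8\sum_{i\ge1}(i+1)k^{-i}+k^{-s}\Big)\le\lambda\Omega\,(1+55/k).$$
Since $b+1\le4pk^2\le16pA^{2/3}$, we obtain
$$W_n(\alpha,p)\le R_0\le(1+16pA^{-1/3})(1+55A^{-1/3})\,\Omega .\qquad\square$$

**PROOF OF THEOREM 1.1, LOWER BOUND.** By Jensen's inequality it suffices to prove (2). Fix $\theta$, $t$ and $s\in\,]0,1[$, and define $\eta^s$ as in Lemma 5.2. Suppose that
$$\mathbb P_\theta\{f_{\eta^s}(t)\notin I(t)\}\le\delta\qquad\text{whenever }\mathrm{KL}(\theta,\eta)\le A/n .\tag{5}$$
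Applying this to two such parameters shows that $\mathbb E_\theta|I(t)|\ge s(1-2\delta)\,w_\theta(t,A/n)$. The event in (5) has probability at most $\alpha$ under $\eta^s$, and $n\,\mathrm{KL}(\theta,\eta^s)\le sA$.

Let $\mathrm{kl}(x,y)$ be the divergence between Bernoulli distributions. The ratio $\mathrm{kl}(3/8,\alpha)/\log(1/\alpha)$ is positive and continuous on $]0,1/4]$, with limit $3/8$ at zero. Hence its infimum $c_o$ is positive. For $s=c_o/2$, the data processing inequality gives (5) with $\delta=3/8$. This yields the factor $K^{-1}$.

Now let $\varepsilon:=A^{-1/4}$, $s:=1-\varepsilon$ and $\ell:=\log(p_\theta/p_{\eta^s})\le\log(1/\varepsilon)$. We have $e^{-x}-1+x\ge x^2/(2+x^+)$ for all real $x$, and $P_\theta e^{-\ell}\le1$. Thus
$$nP_\theta\ell^2\le(2+\log(1/\varepsilon))\,nP_\theta\ell\le(2+\log(1/\varepsilon))A .$$
Split the event in (5) according to whether $\sum_i\ell(X_i)\le(1-\varepsilon/2)A$. A change of measure on the first part and Chebyshev's inequality on the second give (5) with
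$$\delta=\exp(-\varepsilon A/2)+\frac{4(2+\log(1/\varepsilon))}{\varepsilon^2A}.$$
This is at most a universal multiple of $\varepsilon$. □

**PROOF OF THEOREM 2.3.** For each pair $(j,t)$ divide the closure of $\{f_\eta(t):\eta\in\mathcal M_j\}$ into $n$ closed cells of equal length. Their preimages in $\mathcal M_j$ are $N\le Jn\,\#\mathcal T$ convex hypotheses. For each $i$ apply Theorem 2.1 with $\Theta_o=\mathcal M_i$, $\gamma=1/2$ and equal weights. This gives an estimator $\hat\theta_i$ and a statistic $T_{n,i}$. Put
$$C_n:=\Big\{\eta\in\Theta:J^{-1}\sum_iT_{n,i}(\eta)<1/\alpha\Big\}.$$
This set is convex, has level $1-\alpha$, and is contained in $\{T_{n,i}<J/\alpha\}$.

Let $\theta\in\mathcal M_i$. By Corollary 2.2, with probability at least $1-\alpha$ each hypothesis $H$ meeting $C_n$ satisfies
$$nD_{1/2}(\hat\theta_i,H)<\log(JN/\alpha)+\log(2N/\alpha)\le3nr_n .$$
If $\mathcal M_j\supset\mathcal M_i$, apply Lemma 5.2 within $\mathcal M_j$, and write $w(r):=w^{\mathcal M_j}_{\hat\theta_i}(t,r)$. The diameter in question is at most $2w(3r_n)\le6w(r_n)$ plus two cell lengths. A cell has length at most $n^{-1}(1+1/r_n)w(r_n)\le2w(r_n)$. □

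**PROOF OF COROLLARY 2.4.** Given $\tilde\theta$, apply Theorem 2.3 to the convex sets $\mathcal M_i:=\{\eta\in\Theta:h(\tilde\theta,\eta)\le i/n\}$, $1\le i\le n$, noting that $\mathcal M_n=\Theta$. Let $I(t)$ be the closure of $\{f_\eta(t):\eta\in C_n\}$. Take $\vartheta:=\hat\theta_i$ for the smallest $i$ with $\theta\in\mathcal M_i$. □

**PROOF OF PROPOSITION 2.5.** Let $S$ be the set of all $j$ such that $|I(t)|<\varepsilon$ for some $t\in\mathcal T_j$. Let $B_\sigma$ be the event that $I$ covers $f_{\theta_\sigma}$ and $\#S\ge M/2$. Write $\sigma^j$ for $\sigma$ with its $j$th coordinate changed, and $\Lambda_{\sigma j}$ for the likelihood ratio of $\theta_{\sigma^j}$ to $\theta_\sigma$.

If $B_\sigma$ occurs and $j\in S$, the band misses $f_{\theta_{\sigma^j}}$ on $\mathcal T_j$ and covers it on all the other sets $\mathcal T_i$. For fixed data, the map $(\sigma,j)\mapsto\sigma^j$ is therefore injective on such pairs. Hence
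$$\sum_\sigma\mathbb E_{\theta_\sigma}\Big(1_{B_\sigma}\sum_{j\in S}\Lambda_{\sigma j}\Big)\le2^M .$$
On the other hand, $\mathbb E_{\theta_\sigma}(\log\Lambda_{\sigma j})^-\le\log(M)/100+1$. For large $M$ this implies $\mathbb P_{\theta_\sigma}\{\Lambda_{\sigma j}<M^{-1/2}\}\le1/32$. So with probability at least $7/8$ there are at most $M/4$ indices with $\Lambda_{\sigma j}<M^{-1/2}$. If in addition $B_\sigma$ occurs, then $\sum_{j\in S}\Lambda_{\sigma j}\ge M^{1/2}/4$. Consequently
$$2^{-M}\sum_\sigma\mathbb P_{\theta_\sigma}(B_\sigma)\le1/8+4M^{-1/2}\le1/4 .$$
Since the coverage probability is at least $3/4$, we get $\mathbb P_{\theta_\sigma}\{\#S<M/2\}\ge1/2$ for some $\sigma$. □

In the remaining proofs $K_*$ and $c_*$ denote positive constants that may change from line to line. They depend only on $\alpha$, $p$, the dimension and the bounds on the inspection density.

**PROOF OF THEOREM 3.1.** (a) Let $a$ and $b$ be densities on the line with second moments at most $2$. By the Cauchy–Schwarz inequality, the squared difference of their means is at most
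$$\int(\sqrt a-\sqrt b)^2\,dy\int y^2(\sqrt a+\sqrt b)^2\,dy\le8\int a\log(a/b)\,dy .$$
Hence $w_\theta(t,r)\le v_f(t,8r)\le3v_f(t,r)$, by convexity of $\mathcal F$, and Theorem 1.1 gives the upper bound. For standard Gaussian errors, the divergence between $f$ and $f+s(g-f)$ is $s^2\int(g-f)^2\,dQ/2$. The argument that gave (5) with $\delta=3/8$ now yields the lower bound.

(b) Let $r=A/n$ and $0<\varepsilon\le2$. Let $\delta$ be the smallest multiple of $1/n$ with $\delta^d\ge16r/\varepsilon^2$, and put $\mathbf 1:=(1,\dots,1)$. If $t\pm\delta\mathbf 1\in[0,1]^d$, monotonicity implies
$$v_f(t,r)\le f(t+\delta\mathbf 1)-f(t-\delta\mathbf 1)+\varepsilon/2 .$$
Telescoping along the diagonals of the grid shows that these increments have $\mu$-integral at most $4d\delta$. The remaining points have mass at most $2d\delta$. Thus $\mu\{v_f(\cdot,r)>\varepsilon\}\le K_*r^{1/d}\varepsilon^{-1-2/d}$, and integration over $\varepsilon$ gives both upper bounds.

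For $f(x)=d^{-1}\sum_ix_i$, compare $f$ with $\max(f,(f(t)+\varepsilon)1\{\cdot\ge t\})$. This shows that $v_f(t,r)\ge c_*r^{1/(d+2)}$ whenever $f(t)\le3/4$. For $f(x)=1\{\sum_ix_i>d/2\}$, compare $f$ with $\max(f,1\{\cdot\ge t\})$. This shows that $v_f(t,r)\ge1$ whenever $0\le d/2-\sum_it_i\le r^{1/d}$. For large $n$ these points have mass at least $c_*r^{1/d}$. □

**PROOF OF THEOREM 4.1, UPPER BOUNDS.** Let $n$ be large, $L_n:=\log n$ and $1/n\le r\le2L_n/n$. By Theorem 1.1 and (1), it suffices to show that in the three ranges of $p$,
$$\Omega_p(r)\le K_*(r/L_n)^{1/3},\qquad \Omega_p(r)\le K_*r^{1/3}L_n^{1/3-1/p},\qquad \Omega_p(r)\le K_*r^{1/p},\tag{6}$$
respectively. The function $w_F(\cdot,r)$ is the difference of two nondecreasing functions with values in $[0,1]$. Its norm on the grid therefore exceeds its norm in $L_p[0,1]$ by at most $n^{-1/p}$, and we may work with the latter norm.

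Write $F(u,v):=|F(v)-F(u)|$ and $m:=r^{1/10}$. For $0<t<1$ define
$$F^*(t):=\max\Big\{\frac1t,\ \frac1{1-t},\ \sup_{v\ne t}\frac{F(t,v)}{|v-t|}\Big\},\qquad\Gamma(t):=\int_0^1\frac{dv}{F(t,v)+m}\ \ge\frac12 .$$
The Hardy–Littlewood maximal inequality gives $\mathrm{Leb}\{F^*>y\}\le K_*/y$. We claim that for every $F$,
$$\int_0^1\Gamma(t)^{-1}\,dt\le K_*/L_n .\tag{7}$$
Let $k:=\lfloor\log_2(1/m)\rfloor$. For $1\le j\le k$, partition $[0,1]$ into $2^j$ intervals of equal length. Let $a_j(t)$ be the Lebesgue measure of those $v\in[0,1]$ for which $F(v)$ lies in the same interval as $F(t)$. Then $\int_0^1a_j(t)^{-1}dt\le2^j$. Also $\sum_j2^ja_j(t)\le4\Gamma(t)$, because $\sum_{j\le k}2^j1\{x\le2^{-j}\}\le4/(x+m)$ for $x\ge0$. By the inequality between harmonic and arithmetic means,
$$\Gamma(t)^{-1}\le4k^{-2}\sum_{j=1}^k(2^ja_j(t))^{-1}.$$
The right side has integral at most $4/k$, which proves (7).

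Now let $\mathrm{KL}(F,G)\le r$ and $\Delta:=G-F$. The divergence dominates $\int(\sqrt{p_F}-\sqrt{p_G})^2$. The two outer censoring intervals and the middle one give, respectively,
$$\int_0^1\Delta^2\le K_*r,\qquad\int_0^1\!\!\int_0^1\frac{(\Delta(u)-\Delta(v))^2}{F(u,v)+|\Delta(u)-\Delta(v)|}\,du\,dv\le K_*r,\tag{8}$$
where $0/0:=0$. Suppose that $\Delta(t)=3\varepsilon>0$; negative values are treated symmetrically. Put $\delta:=\varepsilon/F^*(t)\le1-t$. For $u\in[t,t+\delta]$ we have $F(t,u)\le\varepsilon$ and $\Delta(u)\ge2\varepsilon$. The first part of (8) yields
$$\varepsilon^3\le K_*rF^*(t).\tag{9}$$

If $r^{2/5}\le\varepsilon\le m/2$, this can be improved. The set $B:=\{v\in[0,1]:|\Delta(v)|>\varepsilon\}$ has measure at most $K_*r/\varepsilon^2\le K_*m^2$. For $u\in[t,t+\delta]$ and $v\notin B$, the second integrand in (8) is at least $\varepsilon^2/(F(t,v)+m)$. Hence
$$K_*r\ge\delta\varepsilon^2(\Gamma(t)-K_*m)\ge\delta\varepsilon^2\,\Gamma(t)/2 .$$
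If $\varepsilon>m/2$, then (9) forces $F^*(t)\ge c_*r^{-7/10}$. Altogether,
$$w_F(\cdot,r)\le K_*\Big((rF^*/\Gamma)^{1/3}+r^{2/5}+(rF^*)^{1/3}1\{F^*\ge c_*r^{-7/10}\}\Big).$$

Let $q:=p/3<1$. By the maximal inequality, $\int_{\{F^*\ge y\}}(F^*)^q\le K_*y^{q-1}$. So the last two terms have $L_p$-norm smaller than $r^{1/3}$ by a positive power of $r$, and they are negligible. For the first term, Hölder's inequality and (7) give
$$\int_{\{F^*\le y\}}(F^*/\Gamma)^q\le K_*L_n^{-q}\Big(\int_{\{F^*\le y\}}(F^*)^{q/(1-q)}\Big)^{1-q}.$$
If $q<1/2$, take $y=\infty$; the right side is at most $K_*L_n^{-q}$. If $1/2<q<1$, take $y=L_n$. The right side is then at most $K_*L_n^{-q}L_n^{2q-1}=K_*L_n^{q-1}$. The integral over $\{F^*>L_n\}$ obeys the same bound, since $\Gamma\ge1/2$. This proves the first two parts of (6). The third follows from (9), which gives $w_F(\cdot,r)\le\min\{1,K_*(rF^*)^{1/3}\}$, and the maximal inequality. □

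**PROOF OF THEOREM 4.1, LOWER BOUNDS.** Let $a\in\{1,1/L_n\}$ and $F_o(t):=1/4+\min(t/a,1)/2$ on $[0,1]$. For an integer $M\le n$ put $\delta:=a/(2M)$ and $\varepsilon:=1/(4M)$. Define
$$\Delta_j(t):=(F_o(j\delta)-F_o(t))\,1\{(j-1)\delta\le t<j\delta\},\qquad1\le j\le M .$$
Then $0\le\Delta_j\le\varepsilon$. For any coefficients $c_j\in[0,1]$, the function $F_o+\sum_jc_j\Delta_j$ is the restriction to $[0,1]$ of a distribution function and has values in $[1/4,3/4]$. Let $F_\sigma$ correspond to $c_j=(1+\sigma_j)/3$.

Suppose that $\sigma$ and $\sigma'$ differ only in coordinate $j$. The density of an observation is nonnegative and affine in $c_j\in[0,1]$, so the likelihood ratio lies in $[1/2,2]$. The divergence is therefore at most $6\int(\sqrt{p_{F_\sigma}}-\sqrt{p_{F_{\sigma'}}})^2$. Only pairs with an inspection time in the $j$th cell contribute. For such a pair the outer censoring intervals contribute at most $K_*\varepsilon^2$. Since $F_\sigma(u,v)\ge F_o(u,v)-\varepsilon$, the middle interval contributes at most
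$$\min\{\varepsilon,\ \varepsilon^2/F_\sigma(u,v)\}\le3\varepsilon^2/(F_o(u,v)+\varepsilon).$$
For $u\le a/2$,
$$\int_0^1\frac{dv}{F_o(u,v)+\varepsilon}\le4a\log(1+1/\varepsilon)+4\le K_*aL_n .$$
Hence $\mathrm{KL}(F_\sigma,F_{\sigma'})\le K_*a^2L_n/M^3$.

Let $r=1/n$ for pointwise and $r=L_n/n$ for simultaneous coverage. Choose $M:=\lceil C(a^2L_n/r)^{1/3}\rceil$ with a constant $C$ so large that the divergence is at most $r/400$. For large $n$ we have $M\le n$, $\log M\ge L_n/4$ and $n\delta\to\infty$. Let $\mathcal T_j$ consist of the grid points in the left half of the $j$th cell. Then $\mu(\mathcal T_j)\ge\delta/4$, and the two values of $F_\sigma$ on $\mathcal T_j$ differ by at least $\varepsilon/6$. Apply (2) in the pointwise case and Proposition 2.5 in the simultaneous case. In both cases the minimax width is at least
$$c_*\varepsilon a^{1/p}\ge c_*a^{1/p}\big(r/(a^2L_n)\big)^{1/3}.$$
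The choices $a=1$ and $a=1/L_n$ give the assertions for $p<3$.

Finally let $F$ be a unit jump at a grid point $t<1$, and let $G$ be the average of $F$ and a unit jump at $t+x$. Then $\mathrm{KL}(F,G)\le K_*x$ for $x>0$. Thus $w_F(t,A/n)\ge1/2$ and $\Omega_p(A/n)\ge n^{-1/p}/2$. □

**Some final remarks.** The band of Theorem 1.1 depends on $p$, $\mu$ and $\Theta_o$. The set in Theorem 2.3 depends on neither $p$ nor $\mu$, at the price of a logarithm. For simultaneous coverage in a general model, we determine the minimax width only up to the gap in (1). Theorems 3.1(b) and 4.1 leave out the critical exponents. Our tests are obtained from $n$ convex–concave saddle point problems, which may be infinite-dimensional, and we make no claim about computation. The proofs use that the observations are identically distributed, so they do not cover fixed designs.
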